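\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Liso}{L_{\mathrm{iso}}}
\newcommand{\dd}{d_\delta}
\newcommand{\kpart}{\{V_i\}_{i=1}^k}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\RatioCut}{RatioCut}

\begin{document}

\title{\bf A Removal Lemma for Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
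\maketitle

\begin{abstract}
Deterministic guarantees for spectral clustering assume that the graph is made of $k$ well-connected clusters with weak links between them. What one observes in practice is only a consequence of this, namely a gap between the Laplacian eigenvalues $\lambda_k$ and $\lambda_{k+1}$. We prove that the gap implies the assumption once a few vertices are removed. If $\lambda_k\le\eps\lambda_{k+1}$ and $\eps$ is small in terms of $\eta$, then deleting $O(\eps n/\eta)$ vertices leaves $k$ clusters, each of which induces a subgraph of algebraic connectivity at least $(1-\eta)\lambda_{k+1}$ and sends average weight $O(\eps\lambda_{k+1})$ per vertex to the others. The constants do not depend on $n$, $k$, the cluster sizes or the weights, and the number of deleted vertices has optimal order. In graphs of bounded degree the clusters can be made connected components. The main tool is a pruning theorem that restores the algebraic connectivity of a damaged graph almost without loss. As a consequence, the clusters form the unique minimum ratio cut of the remaining graph. When $\eps\ln n$ is small, spectral clustering finds this cut exactly after $O(\eps n\ln n)$ deletions.
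\end{abstract}

\section{Introduction}\label{s:intro}

Dividing a graph into a prescribed number of weakly linked groups is a basic task of data analysis. Let $G$ be an undirected graph on a set $V$ of $n$ vertices, with weights $w_{xy}\ge0$. Let $L=D-W$ be its Laplacian, where $W=(w_{xy})$ and $D$ is the diagonal matrix of degrees, and let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$. A common score for a partition into $k$ nonempty sets is
\[
\RatioCut\big(\kpart\big)=\sum_{i=1}^k\frac{\Cut(V_i,V_i^c)}{|V_i|},\qquad
\Cut(S,T)=\sum_{x\in S,\,y\in T}w_{xy}.
\]
Minimizing it is NP-hard. Spectral clustering (Algorithm~\ref{alg}) relaxes the problem to an eigenvalue problem and rounds the solution.

\begin{algorithm}[h]
\caption{Spectral clustering}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} a weighted graph and an integer $k$.
\State Form $U\in\mathbb{R}^{n\times k}$ from orthonormal eigenvectors of $L$ for $\lambda_1,\dots,\lambda_k$.
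\State Output a partition of the rows of $U$ into $k$ sets that minimizes the $k$-means objective.
\end{algorithmic}
\label{algend}
\end{algorithm}

Boedihardjo, Deng and Strohmer~\cite{BDS} asked when this procedure returns the true minimizer. Given a partition, let $L_i$ be the Laplacian of the induced subgraph $G[V_i]$, and let $\dd(x)$ be the total weight from $x$ to the clusters other than its own. They showed that the partition is optimal if
\begin{equation}\label{eq:bds}
\max_x\dd(x)\le\tfrac12\min_i\lambda_2(L_i).
\end{equation}
They also showed that spectral clustering, with a suitable rounding step, recovers it if $\frac12$ is replaced by a multiple of $1/\ln n$ that depends on $k$ and on the imbalance of the clusters.

Such a hypothesis describes the answer and not the input. A user of Algorithm~\ref{alg} looks at the spectrum and trusts the output when $\lambda_k$ is much smaller than $\lambda_{k+1}$. One implication is elementary: if $\max\dd\le r\min_i\lambda_2(L_i)$, then $\lambda_k\le2r\lambda_{k+1}$. This paper is about the other one. \emph{Does an eigengap force the existence of clusters of the kind that the performance guarantee assumes?}

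The model is the case $\lambda_k=0<\lambda_{k+1}$, where $G$ has exactly $k$ components and the least of their algebraic connectivities is $\lambda_{k+1}$. For $\lambda_k>0$ some vertices have to be given up, since a vertex can be tied equally to two clusters without spoiling the gap. We show that this is essentially the only price. For instance, if $G$ is unweighted with bounded degrees and $\lambda_k/\lambda_{k+1}\to0$, then deleting $o(n)$ vertices leaves exactly $k$ components, each with algebraic connectivity at least $(1-o(1))\lambda_{k+1}$. This holds however fast $k$ grows or $\lambda_{k+1}$ decays. The general statement is Theorem~\ref{thm:main}.

\subsection{Related work}

Condition~\eqref{eq:bds} originates, with the constant $\frac14$, in the work of Ling and Strohmer~\cite{LS} on a semidefinite relaxation. Other deterministic analyses of spectral clustering~\cite{PSZ,Sinop,MS} assume that $k$ sets exist whose conductance is small compared with $\lambda_{k+1}$. Higher-order Cheeger inequalities supply sets of small conductance from the spectrum alone~\cite{LGT}. Li~\cite{Li} recently proved the sharp bound $O(\sqrt{\lambda_k\log k})$ for exactly $k$ sets, and \cite[Theorem~4.10]{LGT} removes the dependence on $k$ for most of the sets under a gap of order $\log^2k$. These inequalities do not address the connectivity inside the sets.

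The closest earlier result is due to Oveis Gharan and Trevisan~\cite{OGT}; see~\cite{SZZ} for recent algorithms. For the normalized Laplacian, they show that $\lambda_{k+1}\ge Ck^2\sqrt{\lambda_k}$ yields a partition with inner conductance $\Omega(\lambda_{k+1}/k)$. The factor $1/k$ disappears if vertices may be left out. Passing from conductance to algebraic connectivity then gives only the order $\lambda_{k+1}^2$. Our hypothesis is a constant bound on $\lambda_k/\lambda_{k+1}$, and our conclusion keeps $\lambda_{k+1}$ itself, with a leading constant close to $1$. Related structure theorems were proved by Davies~\cite{Davies} for a fixed number of metastable states, by Kun~\cite{Kun} for sofic approximations of property (T) groups, and by Kitaev~\cite{Kitaev} for almost idempotent channels. Pruning of expanders with respect to conductance is well known~\cite{SW}.

Several of our tools are borrowed. Lemma~\ref{lem:soft} improves sets by smoothing and thresholding, as in~\cite{Kun}, and alternates this with adding one set, in the spirit of~\cite{OGT,Kitaev}. Transition regions are bounded as in~\cite{KLLOT}. The pruning argument uses the ground state representation and the IMS localization formula from the theory of Schr\"odinger operators~\cite{CFKS}, and the construction of Hardy weights from supersolutions~\cite{KPP}.

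\subsection{Notation}

Vectors are viewed as functions on the vertices, and $\|f\|$ is the Euclidean norm. For a matrix, $\|M\|_2$ is the spectral norm and $\|M\|_\infty$ is the largest $\ell^1$ norm of a row. We write $\Pi=UU^T$. For disjoint nonempty sets $V_1,\dots,V_k$, the matrix $P$ is the orthogonal projection onto the span of the indicators $\ones_{V_i}$. For a partition, $\Liso$ is the block diagonal matrix with blocks $L_i$, and $L_\delta=L-\Liso$. When the $V_i$ cover only a set $K\subset V$, the objects $\Liso$ and $\dd$ refer to $G[K]$. A graph with one vertex has $\lambda_2=+\infty$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

\section{Main results}\label{s:main}

\subsection{A certificate with averaged degrees}\label{s:cert}

The maximum in~\eqref{eq:bds} penalizes a vertex with many outside edges even if it has far more inside edges. We replace $\dd$ by an average.

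\begin{definition}
Let $\lambda,r>0$. A partition $\kpart$ is \emph{$(\lambda,r)$-separated} if
\[
\min_i\lambda_2(L_i)\ge\lambda\qquad\text{and}\qquad
\big\|(\Liso+\lambda I)^{-1}\dd\big\|_\infty\le r .
\]
\end{definition}

The matrix $\lambda(\Liso+\lambda I)^{-1}$ is stochastic. It averages along the random walk inside a cluster, run for a time with mean $1/\lambda$. So the second condition is weaker than $\max\dd\le r\lambda$. It still supports both conclusions of~\cite{BDS}. All proofs are collected in Section~\ref{s:proofs}.

\begin{theorem}\label{thm:cert}
Let $\kpart$ be a $(\lambda,r)$-separated partition of a graph with $n\ge2$ vertices.
\begin{enumerate}[(a)]
\item If $r<1/7$, it is the unique minimizer of the ratio cut among partitions into $k$ sets.
\item If $r\le1/(4000\ln n)$, it is also the output of Algorithm~\ref{alg}.
\end{enumerate}
\end{theorem}

The next example shows why a converse needs the averaged condition.

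\begin{example}\label{ex:stars}
Take two stars with $N\ge4$ leaves each and unit weights, and join their centers by an edge of weight $\eps N/2$, where $\eps<1$. Then $\lambda_2\le\eps$ and $\lambda_3=1$. Two disjoint connected sets of size at least $n/4$ must contain one center each. They have $\lambda_2(L_i)=1$ and $\max\dd=\eps N/2$, so~\eqref{eq:bds} fails for large $N$, however small $\eps$ is. On the other hand, for the partition into the two stars $\|(\Liso+I)^{-1}\dd\|_\infty=\eps N/(N+2)$. This partition is therefore $(1,\eps)$-separated.
\end{example}

\subsection{From an eigengap to separated clusters}\label{s:removal}

Our main result says that every graph with an eigengap is separated up to a small set of vertices.

\begin{theorem}[Removal lemma]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $1\le k<n$ and $\eta,r\in(0,\frac12]$. Suppose that $\lambda_{k+1}>0$ and
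\begin{equation}\label{eq:hyp}
\lambda_k\le\eps\lambda_{k+1},\qquad\text{where}\quad 0<\eps\le r\,e^{-C/\sqrt\eta}.
\end{equation}
Then there are disjoint nonempty sets $V_1,\dots,V_k$, with union $K$, such that
\begin{enumerate}[(i)]
\item $|V\setminus K|\le\dfrac{C\eps}{r\eta}\,n$ and $\|\Pi-P\|_2^2\le\dfrac{C\eps}{r\eta}$;
\item the partition $\kpart$ of $G[K]$ is $\big((1-\eta)\lambda_{k+1},\,r\big)$-separated, and in particular
\[
\lambda_2(L_i)\ge(1-\eta)\lambda_{k+1}\quad\text{for every }i;
\]
\item $\Cut(V_i,K\setminus V_i)\le64\,\eps\lambda_{k+1}|V_i|$ for every $i$.
\end{enumerate}
\end{theorem}

The second bound in (i) says that the $V_i$ are the clusters seen by the eigenvectors of the original graph, including the smallest ones. The bound in (iii) is linear in $\lambda_k$, without the square root of Cheeger's inequality. Taking $r=\frac12$ and $\eta$ of order $1/\ln^2(1/\eps)$, we delete a fraction $O(\eps\ln^2(1/\eps))$ of the vertices and keep a fraction $1-O(1/\ln^2(1/\eps))$ of the gap.

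A bound on the degrees turns the averaged condition into a pointwise one.

\begin{corollary}\label{cor:degree}
Let $G$ have maximum degree $\Delta$, let $\lambda_{k+1}>0$, and let $\lambda_k\le\eps\lambda_{k+1}$ with $\eps>0$.
\begin{enumerate}[(a)]
\item Suppose that $G$ is unweighted, $\eta\in(0,\frac12]$ and $\eps\Delta\le e^{-C/\sqrt\eta}$. Then one can delete at most $C\eps\Delta n/\eta$ vertices so that exactly $k$ connected components remain, each with algebraic connectivity at least $(1-\eta)\lambda_{k+1}$.
\item For arbitrary weights, suppose that $\eps\Delta\le c\lambda_{k+1}$. Then one can delete at most $C\eps\Delta n/\lambda_{k+1}$ vertices so that the remaining graph has a partition into $k$ sets that satisfies~\eqref{eq:bds} strictly.
\end{enumerate}
\end{corollary}

For fixed $r$, the order $\eps n/\eta$ in Theorem~\ref{thm:main} cannot be improved, even for $k=2$.

\begin{example}\label{ex:sharp}
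Let $0<\eta\le\frac14$, and let $V=A\sqcup B\sqcup Y$ with $|A|=|B|=N$ and $2\le|Y|=m\le N$. Pairs inside $A$ and pairs inside $B$ get weight $1/N$. Pairs in $A\times Y$ get weight $(1-2\eta)/N$, and pairs in $B\times Y$ get weight $2\eta/N$. There are no other edges. Put $\eps=4\eta m/N$ and assume $\eps<\frac14$.

A vector with zero sum that is supported on one of the three sets is an eigenvector with eigenvalue at least $1$, and exactly $1$ in the case of $Y$. The complementary three-dimensional space contains $\ones_Y$, whose Rayleigh quotient is $1$. Cutting off $B$ shows that $\lambda_2\le\eps$. Hence $\lambda_3=1$.

Suppose that $S$ contains two vertices of $Y$ and that $G[S]$ has algebraic connectivity at least $1-\eta$. Testing with the difference of the indicators of these two vertices gives
\[
(1-2\eta)|S\cap A|+2\eta|S\cap B|\ge(1-\eta)N .
\]
So $S$ contains at least half of $A$ and at least half of $B$. Cutting off $S\cap B$ now bounds the algebraic connectivity by $2\eps$, a contradiction. Thus each cluster contains at most one vertex of $Y$, and at least $m-2\ge\eps n/(12\eta)-2$ vertices must be deleted.
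\end{example}

We now describe the proof of Theorem~\ref{thm:main}. The first step uses the heat kernel to find $k$ approximate clusters. Their induced subgraphs may be poorly connected, or even disconnected, because all edges that leave a cluster are lost. The second and main step repairs this. For a single cluster it takes the following form, which can be used on its own.

\begin{theorem}[Pruning]\label{thm:prune}
Let $\lambda_2(L)\ge\lambda>0$ and $\eta\in(0,\frac12]$. Let $F$ be a set of edges of total weight $w(F)\le e^{-C/\sqrt\eta}\lambda n$. Then there is a set $K\subset V$ with
\[
|V\setminus K|\le\frac{C\,w(F)}{\eta\lambda}
\]
such that $(G-F)[K]$ has algebraic connectivity at least $(1-\eta)\lambda$.
\end{theorem}

The set $K$ comes from one convex problem. We look for a function $0\le f\le1$ that is large near the damage and satisfies $Lf\ge(1-O(\eta))\lambda f$, up to a small error, wherever $f<1$. Then we delete the set $\{f=1\}$. Removing edges that lead to the maximum of $f$ can only increase $Lf$, so the inequality survives the deletion. It controls functions that live near the damage, while the original gap controls functions that live away from it. A Hardy inequality lets us join the two estimates at a small cost.

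\begin{example}
A $d$-regular Ramanujan graph has $\lambda_2(L)\ge d-2\sqrt{d-1}$. Fix $d\ge3$ and delete any $o(n)$ edges. By Theorem~\ref{thm:prune}, the damaged graph has an induced subgraph on $n-o(n)$ vertices with algebraic connectivity at least $d-2\sqrt{d-1}-o(1)$. Eigenvalue interlacing does not give this, because the degrees drop. Pruning by conductance~\cite{SW} loses a constant factor, and Cheeger's inequality loses a square on top of it.
\end{example}

\section{Discussions}\label{s:discussion}

Apply Theorem~\ref{thm:main} with $\eta=\frac12$, and with $r=\frac18$ or $r=1/(4000\ln n)$. Together with Theorem~\ref{thm:cert}, this gives a performance guarantee whose only hypothesis concerns two eigenvalues.

\begin{corollary}\label{cor:perf}
Let $\lambda_{k+1}>0$ and $\lambda_k\le\eps\lambda_{k+1}$ with $\eps>0$.
\begin{enumerate}[(a)]
\item If $\eps\le c$, there are disjoint sets $V_1,\dots,V_k$ whose union $K$ misses at most $C\eps n$ vertices, with $\|\Pi-P\|_2^2\le C\eps$, that form the unique minimum ratio cut of $G[K]$. Its value is at most $64k\eps\lambda_{k+1}$.
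\item If $\eps\ln n\le c$, the same holds with $C\eps\ln n$ in place of $C\eps$, and Algorithm~\ref{alg} applied to $G[K]$ returns exactly this minimum ratio cut.
\end{enumerate}
\end{corollary}

We add three comments.

\begin{itemize}[leftmargin=*]
\item {\bf Computing the clusters.} The proof of Theorem~\ref{thm:main} is constructive. It uses the eigendecomposition of $L$, at most $2k$ rounds of threshold sweeps, and $k$ convex quadratic programs with box constraints. No planted partition is needed as input. Separation of the result can be checked with $k$ eigenvalue computations and one linear system.

\item {\bf The deleted vertices in the eigenmap.} Some rounding methods, such as PCCA+~\cite{DW}, rest on the picture that the rows of $U$ lie in a simplex with the clusters at its corners. A logarithmic gap makes this true for every vertex of the original graph, deleted or not.

\begin{proposition}\label{prop:simplex}
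In the setting of Corollary~\ref{cor:perf}(a), suppose that $\vartheta=\eps\ln(n/\eps)\le c$. Let $\mu_i$ be the mean of the rows of $U$ over $V_i$. Then every row of $U$ can be written as $\sum_i\xi_i\mu_i$ with $\sum_i\xi_i=1$ and $\sum_i|\xi_i|\le1+C\vartheta$.
\end{proposition}

\item {\bf Limitations.} The exact optimality in Corollary~\ref{cor:perf} concerns $G[K]$ and not $G$. Part (b) assumes that the $k$-means problem is solved exactly. We have made no attempt to optimize the absolute constants.
\end{itemize}

One quantitative question remains open. Theorem~\ref{thm:main} allows a relative loss $\eta$ of order $1/\ln^2(1/\eps)$, whereas Example~\ref{ex:sharp} only shows that $\eta$ must be much larger than $\eps$ if $o(n)$ vertices are to be deleted. We do not know whether $\eta$ can be taken to be a power of $\eps$.

\section{Proofs}\label{s:proofs}

Write $\E(f)=f^TLf=\sum_{\{x,y\}}w_{xy}(f(x)-f(y))^2$. We use the following standard facts, which hold for every weighted graph.
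\begin{enumerate}[label=(F\arabic*)]
\item If $\psi$ is $a$-Lipschitz, then $\E(\psi\circ f)\le a^2\E(f)$. Also $\E(f_+)+\E(f_-)\le\E(f)$.
\item If $f_1,\dots,f_m$ have disjoint supports, then $\E(\sum_jf_j)\le2\sum_j\E(f_j)$. If they are also nonzero, then $\lambda_m\le2\max_j\E(f_j)/\|f_j\|^2$.
\item For $t,\lambda>0$, the matrices $e^{-tL}$ and $\lambda(L+\lambda I)^{-1}$ have nonnegative entries and row sums $1$.
\item If all degrees are at most $1$ and $f\ge0$ is nonzero, then some nonempty set $S=\{f>s\}$ with $s\ge0$ has $\Cut(S,S^c)\le|S|\sqrt{2\E(f)}/\|f\|$. This is the Cheeger sweep; see the proof of \cite[Lemma~2.2]{LGT}.
\item If $g>0$, then $\E(\phi)\ge\sum_x\frac{(Lg)(x)}{g(x)}\phi(x)^2$. Indeed, the difference of the two sides equals $\sum_{\{x,y\}}w_{xy}\,g(x)g(y)\big(\frac{\phi(x)}{g(x)}-\frac{\phi(y)}{g(y)}\big)^2$.
\end{enumerate}

\subsection{Proofs for Section~\ref{s:cert}}

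Fix the partition $\kpart$. For $S\subset V$, let $\bar S$ be the union of the clusters $V_i$ with $|S\cap V_i|>|V_i|/2$. The following lemma serves for both the ratio cut and the $k$-means objective.

\begin{lemma}\label{lem:comb}
Let $q$ be a nonnegative function on the subsets of $V$, and let $b>2a\ge0$. Suppose that $q(V_i)\le a|V_i|$ for all $i$, and that $q(S)\ge q(\bar S)+b|S\triangle\bar S|$ for all $S$. Then $\kpart$ is the unique minimizer of $\sum_jq(S_j)/|S_j|$ among partitions $\{S_j\}_{j=1}^k$.
\end{lemma}

\begin{proof}
Let $m_0$, $m_1$ and $m_2$ count the parts $S$ for which $\bar S$ consists of no cluster, one cluster, and at least two clusters. A cluster lies in $\bar S$ for at most one part. Hence $m_1+2m_2\le k=m_0+m_1+m_2$, that is, $m_2\le m_0$.

If $\bar S=V_i$, then
\[
q(S)-\frac{q(V_i)}{|V_i|}|S|\ge(b-a)|S\triangle V_i|.
\]
So $S$ contributes at least as much as $V_i$, and strictly more unless $S=V_i$. The clusters not matched in this way number $m_0+m_2\le2m_0$, and they contribute at most $2am_0$. The parts with $\bar S=\emptyset$ contribute at least $bm_0$. Thus the sum for $\{S_j\}$ is at least the sum for $\{V_i\}$. Equality forces $m_0=m_2=0$ and makes every part a cluster.
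\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:cert}]
Let $g=(\Liso+\lambda I)^{-1}\dd$, so that $0\le g\le r$. For $R\subset V_i$ we have
\begin{equation}\label{eq:sets}
\sum_{x\in R}\dd(x)=\ones_R^T(\Liso+\lambda I)g\le r\big(\Cut(R,V_i\setminus R)+\lambda|R|\big).
\end{equation}
From now on, rescale the weights so that $\lambda=1$. Given $S$, put $R_i=(S\triangle\bar S)\cap V_i$, and note that $|R_i|\le|V_i|/2$.

(a) Let $q(S)=\Cut(S,S^c)$. By~\eqref{eq:sets}, $q(V_i)\le r|V_i|$. Since $\lambda_2(L_i)\ge1$,
\[
\Cut(R_i,V_i\setminus R_i)\ge|R_i|\big(1-|R_i|/|V_i|\big)\ge|R_i|/2 .
\]
An edge between two clusters that is cut by $\bar S$ but not by $S$ has an endpoint in $S\triangle\bar S$. Using~\eqref{eq:sets} again, we get
\[
q(S)-q(\bar S)\ge\sum_i\Big(\Cut(R_i,V_i\setminus R_i)-\sum_{x\in R_i}\dd(x)\Big)\ge\frac{1-3r}{2}\,|S\triangle\bar S|.
\]
Lemma~\ref{lem:comb} applies because $(1-3r)/2>2r$.

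(b) We first show that $\|\Pi-P\|_\infty<1/8$. Let $t=\ln(200\sqrt n)$, $T=e^{-tL}$ and $T_0=e^{-t\Liso}$. Duhamel's formula reads
\[
T_0-T=\int_0^te^{-s\Liso}L_\delta\,e^{-(t-s)L}\,ds .
\]
If $\|v\|_\infty\le1$, then $|L_\delta e^{-(t-s)L}v|\le2\dd$ entrywise. By (F3), again entrywise,
\[
|(T_0-T)v|\le2\int_0^te^{-s\Liso}(\Liso+I)g\,ds
=2\Big(g-T_0g+\int_0^te^{-s\Liso}g\,ds\Big)\le2r(1+t).
\]
Since $1+t\le10\ln n$, the right side is at most $1/200$. Also $\|T_0-P\|_\infty\le\sqrt n\,e^{-t}=1/200$. Hence $\|T-P\|_\infty\le0.01$.

Let $X=2T-I$ and $Y=I-X^2=4(T-T^2)$. From $T^2-T=T(T-P)+(T-P)P-(T-P)$ we get $\|Y\|_\infty\le0.12$. The spectral projection of $T$ for the eigenvalues above $\frac12$ is
\[
\Pi'=\tfrac12\big(I+X(I-Y)^{-1/2}\big).
\]
The binomial series and $\|X\|_\infty\le3$ give $\|\Pi'-T\|_\infty\le\frac32(0.88^{-1/2}-1)<0.1$. So $\|\Pi'-P\|_2\le\|\Pi'-P\|_\infty<0.11$. It follows that $\Pi'$ has rank $k$, and therefore $\Pi'=\Pi$.

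The $k$-means objective of a partition of the rows of $U$ equals $\sum_jq(S_j)/|S_j|$ with $q(S)=\ones_S^T(I-\Pi)\ones_S\ge0$. Put $\xi=\|\Pi-P\|_\infty$. Then $q(V_i)\le\xi|V_i|$. With $z=\ones_S-\ones_{\bar S}$,
\[
q(S)-q(\bar S)=z^T(I-P)z+z^T(P-\Pi)(\ones_S+\ones_{\bar S})\ge\big(\tfrac12-2\xi\big)|S\triangle\bar S|.
\]
Since $\xi<1/8$, Lemma~\ref{lem:comb} applies.
\end{proof}

\subsection{Proofs for Section~\ref{s:removal}}

We prove the pruning theorem in a form that also applies to one cluster among many. For a set $F$ of edges, let $d_F(x)$ be the total weight of the edges of $F$ at $x$.

\begin{lemma}\label{lem:prune}
Let $0<\eta\le\frac14$. Let $A,Z\subset V$ be disjoint, with $N=|A|\ge1$. Let $F$ be a set of edges that contains all edges between $A$ and $V\setminus(A\cup Z)$. Let $Q$ be an orthogonal projection such that, for all $\phi$ and all $x\in A$, the entry $(Q\phi)(x)$ is the mean of $\phi$ over $A$. Assume that
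\begin{equation}\label{eq:H1}
\E(\phi)+\|Q\phi\|^2\ge(1-\eta)\|\phi\|^2\qquad\text{for all }\phi\in\mathbb{R}^V .
\end{equation}
Let $s:A\to[0,\infty)$, and let $f_0:V\to[0,1]$ be equal to $1$ on $Z$. Assume that
\begin{equation}\label{eq:H2}
\E(f_0)+\|f_0\|^2+2\sum_{x\in A}\big(2d_F(x)+s(x)\big)\le\beta N,\qquad\text{where}\quad\beta\le\eta^5e^{-2/\sqrt\eta}.
\end{equation}
Then there is $K\subset A$ with $|A\setminus K|\le\beta N/\eta$ such that the Laplacian $L_K$ of $(G-F)[K]$ satisfies
\[
\lambda_2(L_K)\ge1-31\eta .
\]
Moreover, there is $f:K\to[0,1]$ with $L_Kf\ge s-\frac12$ on $K$.
\end{lemma}

\begin{proof}
\emph{Step 1: the obstacle problem.} Let $\sigma=2d_F+s$ on $A$ and $\sigma=0$ elsewhere. Let $f$ minimize
\[
J(f)=\E(f)+\|Qf\|^2-(1-2\eta)\|f\|^2-2\sigma^Tf
\]
over all $f:V\to[0,1]$ with $f=1$ on $Z$. By~\eqref{eq:H1}, $J$ is convex and
\[
\eta\|f\|^2-2\sum_x\sigma(x)\le J(f)\le J(f_0)\le\E(f_0)+\|f_0\|^2 .
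\]
With $\tau=\eta^2e^{-1/\sqrt\eta}$, assumption~\eqref{eq:H2} gives
\begin{equation}\label{eq:fsmall}
\|f\|^2\le\beta N/\eta\le\tau^2N .
\end{equation}
Define $K=\{x\in A:f(x)<1\}$. Then $|A\setminus K|\le\beta N/\eta$. By~\eqref{eq:fsmall}, the mean of $f$ over $A$ is at most $\tau$. At a vertex of $K$ the value of $f$ may be increased, so minimality gives
\[
Lf\ge(1-2\eta)f-\tau+2d_F+s\qquad\text{on }K .
\]

Deleting $F$ lowers $(Lf)(x)$ by at most $d_F(x)$. Let $b(x)$ be the weight in $G-F$ from $x\in K$ to $V\setminus K$. All of these edges end in $(A\setminus K)\cup Z$, where $f=1$. Deleting them therefore raises $(Lf)(x)$ by $b(x)(1-f(x))$. Hence
\begin{equation}\label{eq:super}
L_Kf\ge(1-2\eta)f-\tau+d_F+b(1-f)+s\qquad\text{on }K .
\end{equation}
This proves the last assertion of the lemma.

\emph{Step 2: two inequalities on $K$.} Let $w'_{xy}$ and $\E_K$ denote the weights and the energy of $(G-F)[K]$, and put $h=f+\tau\ge\tau$. By~\eqref{eq:super} and (F5), every $\phi\in\mathbb{R}^K$ satisfies
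\begin{equation}\label{eq:ground}
\E_K(\phi)\ge\sum_{x\in K}\Big(1-2\eta-\frac{2\tau}{h}+\frac{d_F+b(1-f)}{h}\Big)(x)\,\phi(x)^2 .
\end{equation}
Next let $a_{xy}=\sqrt{h(y)/h(x)}$. From $1-a=\frac12(1-a^2)+\frac12(1-a)^2$ and $L_Kh\ge-2h$ we get
\[
\frac{(L_K\sqrt h)(x)}{\sqrt{h(x)}}=\frac{(L_Kh)(x)}{2h(x)}+\frac12\sum_yw'_{xy}(1-a_{xy})^2\ge-1+\frac12\sum_yw'_{xy}(1-a_{xy})^2 .
\]
Applying (F5) with $g=\sqrt h$ yields the Hardy inequality
\begin{equation}\label{eq:hardy}
\frac12\sum_{x\in K}\phi(x)^2\sum_{y\in K}w'_{xy}(1-a_{xy})^2\le\E_K(\phi)+\|\phi\|^2 .
\end{equation}

\emph{Step 3: localization.} We may assume that $|K|\ge2$ and $\mu=\lambda_2(L_K)\le1$. Let $\phi$ be a unit vector on $K$ with zero sum and $\E_K(\phi)=\mu$. Define $\theta(x)\in[0,\pi/2]$ to be $0$ if $h(x)\le\tau/\eta$, to be $\pi/2$ if $h(x)\ge\eta$, and to be affine in $\ln h(x)$ in between. Since $\ln(\eta^2/\tau)=1/\sqrt\eta$,
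\[
|\theta(x)-\theta(y)|\le\pi\sqrt\eta\,|\ln a_{xy}| .
\]
Put $\phi_1=\phi\cos\theta$ and $\phi_2=\phi\sin\theta$, so that $\|\phi_1\|^2+\|\phi_2\|^2=1$. We use $2|\phi(x)\phi(y)|\le a_{xy}\phi(x)^2+a_{yx}\phi(y)^2$, the elementary inequality $a\ln^2a\le(1-a)^2$, and~\eqref{eq:hardy}:
\begin{align}
\E_K(\phi_1)+\E_K(\phi_2)-\mu
&=\sum_{\{x,y\}}w'_{xy}\,2\phi(x)\phi(y)\big(1-\cos(\theta(x)-\theta(y))\big)\notag\\
&\le\pi^2\eta\sum_{\{x,y\}}w'_{xy}\,|\phi(x)\phi(y)|\ln^2a_{xy}\notag\\
&\le\frac{\pi^2\eta}{2}\sum_x\phi(x)^2\sum_yw'_{xy}(1-a_{xy})^2\le2\pi^2\eta .\label{eq:ims}
\end{align}

\emph{Step 4: the two pieces.} The vector $\phi_2$ is supported where $h>\tau/\eta$. So~\eqref{eq:ground} gives
\begin{equation}\label{eq:piece2}
\E_K(\phi_2)\ge(1-4\eta)\|\phi_2\|^2 .
\end{equation}
The vector $\phi_1$ is supported where $h<\eta$. On that set $1-f\ge\frac12$, and so
\[
2d_F+b\le2\eta\,\frac{d_F+b(1-f)}{h}.
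\]
Extend $\phi_1$ by zero to $V$. Applying~\eqref{eq:ground} to $\phi$ and using $2\tau/h\le2$, we obtain
\[
\E(\phi_1)-\E_K(\phi_1)\le\sum_{x\in K}\big(2d_F(x)+b(x)\big)\phi_1(x)^2\le2\eta(\mu+2)\le6\eta .
\]
Where $\theta>0$ we have $f\ge\tau/(2\eta)$. By~\eqref{eq:fsmall}, there are at most $4\eta^2N$ such vertices. Since $\phi$ has zero sum, the Cauchy--Schwarz inequality gives
\[
\|Q\phi_1\|^2=\frac1N\Big(\sum_{x\in K}\big(1-\cos\theta(x)\big)\phi(x)\Big)^2\le4\eta^2\le\eta .
\]
Now~\eqref{eq:H1} shows that $\E_K(\phi_1)\ge(1-\eta)\|\phi_1\|^2-7\eta$. Adding~\eqref{eq:piece2} and using~\eqref{eq:ims}, we conclude that $\mu\ge1-11\eta-2\pi^2\eta\ge1-31\eta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:prune}]
Rescale so that $\lambda=1$. Apply Lemma~\ref{lem:prune} with $\eta/31$ in place of $\eta$, with $A=V$, $Z=\emptyset$, $f_0=0$ and $s=0$, and with $Q$ the projection onto the constants. Then~\eqref{eq:H1} holds. Condition~\eqref{eq:H2} holds with $\beta=8w(F)/n$ if $C$ is large enough.
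\end{proof}

The next lemma provides the approximate clusters to which the pruning is applied.

\begin{lemma}\label{lem:soft}
Suppose that $\lambda_{k+1}=1$ and $\lambda_k\le\eps$, where $0<\eps\le c$. Then there are $p_1,\dots,p_k:V\to[0,1]$ with $\sum_jp_j\le1$ such that the sets $B_j=\{p_j\ge\frac{15}{16}\}$ are nonempty and $\E(p_j)\le2\eps|B_j|$.
\end{lemma}

\begin{proof}
Let $t=\ln(1/\eps)\ge1$, $T=e^{-tL}$, $\kappa=\eps t$ and $\gamma=\sqrt{32\kappa}$. We take $c$ so small that $9\sqrt\gamma\le\frac1{16}$. The eigenvalues of $T$ lie in $[1-\kappa,1]$ on the range of $\Pi$, and in $[0,\eps]$ on its orthogonal complement.

By (F3), $I-T$ is the Laplacian of a graph with degrees at most $1$. Let $\D(\phi)=\phi^T(I-T)\phi$ be its energy and $\partial S=\D(\ones_S)$ its cut function. The spectral theorem gives
\begin{equation}\label{eq:T}
\D(T\phi)\le\kappa\|\phi\|^2,\qquad\E(T\phi)\le\eps\|\phi\|^2,\qquad\|T\ones_S-\ones_S\|^2\le\partial S .
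\end{equation}
Call a family of disjoint nonempty sets $S_1,\dots,S_m$ \emph{$\alpha$-good} if $\partial S_j\le\alpha|S_j|$ for all $j$.

\emph{Claim 1. If there is a $\frac1{16}$-good family of size $m$, there is a $\gamma$-good family of size $m$.}

Let $u_j=(T\ones_{S_j}-\frac12)_+$. These vectors have disjoint supports, because $\sum_jT\ones_{S_j}\le1$. By~\eqref{eq:T}, $\|u_j-\frac12\ones_{S_j}\|\le\frac14|S_j|^{1/2}$, so $\|u_j\|^2\ge|S_j|/16$. Also $\D(u_j)\le\kappa|S_j|$. Now apply (F4) to each $u_j$.

\emph{Claim 2. If there is a $\gamma$-good family of size $m<k$, there is a $\frac1{16}$-good family of size $m+1$.}

Choose a unit vector $\phi$ in the range of $\Pi$ that is orthogonal to all the $\ones_{S_j}$. Then $\D(\phi)\le\kappa\le\gamma$. Let $c_j$ be a median of $\phi$ on $S_j$, and note that $\sum_jc_j^2|S_j|\le2$. The vector $\psi=\phi-\sum_jc_j\ones_{S_j}$ has $\|\psi\|\ge1$, and by (F2),
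\[
\D(\psi)\le2\gamma+4\sum_jc_j^2\,\partial S_j\le10\gamma .
\]
By (F1), we may apply (F4) to one of $\psi_+$ and $\psi_-$ to find a nonempty set $S$ with $\partial S\le5\sqrt\gamma\,|S|$. By the choice of the medians, $|S\cap S_j|\le|S_j|/2$ for all $j$.

Call $j$ heavy if $|S\cap S_j|>\sqrt\gamma\,|S_j|$. The sum of $\partial S_j$ over the heavy indices is at most $\sqrt\gamma\,|S|$. Split $S$ into the pieces $S\cap S_j$ with $j$ heavy, and one piece consisting of the rest. An edge between two pieces leaves some heavy $S_j$. So the values of $\partial$ on the pieces add up to at most $\partial S+2\sqrt\gamma\,|S|\le7\sqrt\gamma\,|S|$. Hence some nonempty piece $R$ has $\partial R\le7\sqrt\gamma\,|R|$.

For each $j$, either $R=S\cap S_j$ or $|R\cap S_j|\le\sqrt\gamma\,|S_j|$. In both cases $\partial(R\cap S_j)\le\frac72\sqrt\gamma\,|S_j|$, where in the second case we use that the degrees are at most $1$. Therefore
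\[
\partial(S_j\setminus R)\le\partial S_j+\partial(R\cap S_j)\le\tfrac92\sqrt\gamma\,|S_j|\le9\sqrt\gamma\,|S_j\setminus R| .
\]
The sets $R,S_1\setminus R,\dots,S_m\setminus R$ form the required family.

Starting from the empty family and alternating the two claims, we reach a $\gamma$-good family $S_1,\dots,S_k$. Put $p_j=T\ones_{S_j}$. By~\eqref{eq:T}, $|S_j\setminus B_j|\le256\gamma|S_j|\le|S_j|/2$. So $B_j$ is nonempty and $\E(p_j)\le\eps|S_j|\le2\eps|B_j|$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Rescale so that $\lambda_{k+1}=1$, and put $\eta'=\eta/31$. Every smallness condition on $\eps$ used below follows from~\eqref{eq:hyp} if $C$ is large enough. Take $p_j$ and $B_j$ from Lemma~\ref{lem:soft}, and define
\[
A_j=\{p_j>\tfrac34\}\supset B_j,\qquad Z_j=\{\tfrac12\le p_j\le\tfrac34\}.
\]

\emph{Step 1: the sets $Z_j$ are small.} Let $\psi$ be the continuous piecewise linear function that is $1$ on $[\frac12,\frac34]$, is $0$ outside $(\frac14,\frac78)$, and is linear on the two remaining intervals. Put $f_j=\psi\circ p_j$. Then $\E(f_j)\le128\eps|A_j|$ by (F1). The $k$ vectors $(p_i-\frac78)_+$ are nonzero, and their Rayleigh quotients are at most $512\eps<\frac12$. Since $\sum_ip_i\le1$, these vectors and $f_j$ have pairwise disjoint supports. As $\lambda_{k+1}=1$, (F2) forces $\|f_j\|^2\le2\E(f_j)$. Thus
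\begin{equation}\label{eq:neck}
|Z_j|\le\|f_j\|^2\le256\eps|A_j| .
\end{equation}

\emph{Step 2: the eigenspace.} Let $A_j'\subset A_j$ satisfy $|A_j\setminus A_j'|\le\xi|A_j|$ for all $j$, where $\xi\le\frac12$. Let $P'$ be the projection onto the span of the $\ones_{A_j'}$. We claim that
\begin{equation}\label{eq:proj}
\|\Pi-P'\|_2^2\le C(\eps+\xi).
\end{equation}
Put $u_j=\min\{1,(4p_j-2)_+\}$. These vectors have disjoint supports. Each $u_j$ is $1$ on $A_j$, vanishes outside $A_j\cup Z_j$, and has $\E(u_j)\le32\eps|A_j|$. Let $v=\sum_ja_j\ones_{A_j'}$ and $u=\sum_ja_ju_j$. By~\eqref{eq:neck}, $\|v-u\|^2\le C(\eps+\xi)\|v\|^2$. By (F2), $\|(I-\Pi)u\|^2\le\E(u)\le C\eps\|v\|^2$. Hence $\|(I-\Pi)P'\|_2^2\le C(\eps+\xi)$. For orthogonal projections of equal rank, $\|\Pi-P'\|_2=\|(I-\Pi)P'\|_2$, which proves~\eqref{eq:proj}.

Let $Q$ be the projection onto the span of the $\ones_{A_j}$. The case $\xi=0$ gives $\|\Pi-Q\|_2\le C\sqrt\eps\le\eta'$. So for every $\phi$,
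\[
\E(\phi)\ge\|\phi\|^2-\|\Pi\phi\|^2\ge(1-\eta')\|\phi\|^2-\|Q\phi\|^2 .
\]
This is~\eqref{eq:H1} with $\eta'$ in place of $\eta$.

\emph{Step 3: pruning.} Fix $j$. Let $F$ be the set of edges between $A_j$ and $V\setminus(A_j\cup Z_j)=\{p_j<\frac12\}$. Along each of them $p_j$ changes by more than $\frac14$, so
\[
w(F)\le16\,\E(p_j)\le32\eps|A_j| .
\]
The set $F$ contains every edge from $A_j$ to another $A_i$, and no edge inside $A_j$. Apply Lemma~\ref{lem:prune} with $\eta'$, $A=A_j$, $Z=Z_j$, $f_0=f_j$ and $s=2d_F/r$. The left side of~\eqref{eq:H2} is at most $(512+128/r)\eps|A_j|$, so we may take $\beta=384\eps/r$. We obtain a set $V_j\subset A_j$ with
\[
|A_j\setminus V_j|\le\frac{\beta}{\eta'}|A_j|\le\frac12|A_j|,\qquad\lambda_2(L_j)\ge1-\eta ,
\]
and a function $f:V_j\to[0,1]$ with $L_jf\ge2d_F/r-\frac12$.

\emph{Step 4: conclusion.} In $G[K]$ we have $\dd\le d_F$ on $V_j$. Summing over $V_j$ gives (iii). Since $1-\eta\ge\frac12$,
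\[
\big(L_j+(1-\eta)I\big)(f+\ones)\ge2\dd/r\qquad\text{on }V_j .
\]
The inverse of the matrix on the left has nonnegative entries by (F3). Hence
\[
0\le\big(L_j+(1-\eta)I\big)^{-1}\dd\le\tfrac r2(f+\ones)\le r,
\]
which proves (ii). The bound on $\|\Pi-P\|_2$ in (i) is~\eqref{eq:proj} with $\xi=\beta/\eta'$. Finally $\Pi\ones=\ones$, so
\[
|V\setminus K|=\|(I-P)\ones\|^2=\|(\Pi-P)\ones\|^2\le\|\Pi-P\|_2^2\,n .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:degree}]
For the partition given by Theorem~\ref{thm:main}, inequality~\eqref{eq:sets} with $R=\{x\}$ and the bound $\lambda_{k+1}\le2\Delta$ show that
\[
\dd(x)\le r(\Delta+\lambda_{k+1})\le3r\Delta .
\]
For (a), take $r=1/(4\Delta)$. Then $\dd(x)$ is an integer less than $1$, so no edge joins two clusters. Each cluster is connected because $\lambda_2(L_i)>0$. For (b), take $\eta=\frac12$ and $r=\lambda_{k+1}/(16\Delta)$. Then $\dd(x)\le\frac3{16}\lambda_{k+1}<\frac12\min_i\lambda_2(L_i)$.
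\end{proof}

\subsection{Proof for Section~\ref{s:discussion}}

\begin{proof}[\bf Proof of Proposition~\ref{prop:simplex}]
Rescale so that $\lambda_{k+1}=1$, and let $t=\ln(\sqrt n/\eps)$. Let $H$ be the $n\times k$ matrix with columns $e^{-tL}\ones_{V_i}$, and let $M$ be the $k\times n$ matrix with rows $\ones_{V_i}^T/|V_i|$. The rows of $MU$ are the $\mu_i$. By (F3), $H$ and $MH$ are nonnegative with row sums at most $1$. Moreover,
\[
\|H-\Pi H\|_\infty\le\sqrt n\,e^{-t}=\eps,\qquad
(MH)_{ii}\ge e^{-\eps t}\,\frac{\|\Pi\ones_{V_i}\|^2}{|V_i|}\ge1-C\vartheta .
\]
Hence $\|M\Pi H-I\|_\infty\le C\vartheta\le\frac12$. In particular $M\Pi H=(MU)(U^TH)$ is invertible, and so is $MU$. The coefficients in the statement are the rows of
\[
\Xi=U(MU)^{-1}=\Pi H\,(M\Pi H)^{-1},
\]
and the second expression gives $\|\Xi\|_\infty\le1+C\vartheta$. Write $\ones=Uz$. Then $MUz=\ones$, so $\Xi\ones=Uz=\ones$, which says that each row of $\Xi$ sums to $1$.
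\end{proof}

\end{document}
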